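# Decentralized Frank-Wolfe without Variance Reduction: $O(1/\epsilon^2)$ Samples and $O(1/\epsilon)$ Linear Optimizations for Smooth DR-Submodular Maximization

Claude

*Autonomous unpublished manuscript*

## Abstract

Stochastic Frank-Wolfe methods for DR-submodular maximization spend two resources, gradient samples and linear optimization calls. Earlier methods that use $O(1/\epsilon^2)$ samples and $O(1/\epsilon)$ calls rely on variance reduction, which needs the individual samples to be smooth. We show that this requirement can be dropped. For a monotone objective, assuming smooth local expectations and unbiased gradients of bounded variance, our decentralized method reaches $(1-1/e)\mathrm{OPT}-\epsilon$ in expectation. As $\epsilon\to0$, each of the $K$ workers uses $O(1/(K\epsilon^2))$ samples, $O(1/\epsilon)$ calls and $\tilde O(1/\sqrt\epsilon)$ communication rounds, and each sample is evaluated once. All calls can be assigned to one worker. The total sample and call counts then match lower bounds that we prove for always-feasible algorithms with dimension-independent budgets. The upper bounds extend to approximate linear optimization and, separately, to non-monotone objectives, with correspondingly smaller ratios.

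## 1 Introduction

Continuous DR-submodular functions model diminishing returns in recommendation, budget allocation and experimental design. When the data are spread over a network of $K$ workers, the task is

$$\max_{x\in\Omega} f(x)\triangleq\frac1K\sum_{k=1}^K f^{(k)}(x),\tag{1}$$

where worker $k$ sees stochastic gradients of $f^{(k)}$ and talks only to its neighbors. Projecting onto the convex set $\Omega$ is often expensive. Frank-Wolfe methods access $\Omega$ through linear optimization (LO) instead.

The first decentralized stochastic methods for Eq. (1) needed $O(1/\epsilon^3)$ samples [Mokhtari *et al.*, 2018; Xie *et al.*, 2019]. [Gao *et al.*, 2021] proposed DeSVRFW and stated a bound of $O(1/\epsilon^2)$ samples with $O(1/\epsilon)$ LO calls. Their smoothness assumption concerns only the expectations $f^{(k)}$. Their estimator, however, subtracts gradients of one sample at two nearby points, which helps only when the samples themselves are smooth. We show in Section 4.3 that their guarantees fail under the assumptions as stated.

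The single-machine method with the same two rates also needs smooth samples [Hassani *et al.*, 2019]. This leaves a basic question: *can $O(1/\epsilon^2)$ samples and $O(1/\epsilon)$ LO calls be achieved together when only the expected objective is smooth?*

We answer it affirmatively with a decentralized look-ahead Frank-Wolfe method (DeLAFW). Earlier Frank-Wolfe analyses keep the gradient estimate accurate to $O(\epsilon)$. DeLAFW does not try to. It follows a continuous greedy path with $O(1/\sqrt\epsilon)$ long segments, and an online learner chooses their directions, so the noise cancels along the path. Before each move, the workers sample gradients along the segment they would follow if the direction stayed unchanged. This forecast is off only to the extent that the direction changes, and the learner's regret bound contains a negative term that pays for that change.

Table 1 compares the methods. Our contributions are as follows.

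- For smooth monotone problems with bounded gradient variance, DeLAFW attains both rates, with linear speedup in the leading sample term. With an $\alpha$-approximate LO oracle and $0\in\Omega$, its ratio is $1-e^{-\alpha}$. A variant with exact LO handles non-monotone objectives.
- For monotone objectives and exact LO, we prove that both total counts are optimal among always-feasible algorithms with dimension-independent budgets. The hard instances have smooth samples, so variance reduction improves neither rate.
- We give a two-dimensional counterexample to the guarantees of DeSVRFW under its stated assumptions.

| Method | Samples | LO calls | Communication | Needs smooth samples |
|---|---|---|---|---|
| SCG++ (one machine) | $O(1/\epsilon^2)$ | $O(1/\epsilon)$ | n/a | yes |
| Boosting (one machine) | $O(1/\epsilon^2)$ | $O(1/\epsilon^2)$ projections | n/a | no |
| DeSCG | $O(1/\epsilon^3)$ | $O(1/\epsilon^3)$ | $O(1/\epsilon^3)$ | no |
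| DeSGTFW | $O(1/\epsilon^3)$ | $O(1/\epsilon)$ | $O(1/\epsilon)$ | no |
| DeSVRFW-gt | $O(1/\epsilon^2)$ | $O(1/\epsilon)$ | $O(1/\epsilon)$ | yes (Section 4.3) |
| DeLAFW (this paper) | $O(1/(K\epsilon^2))$ | $O(1/\epsilon)$ | $\tilde O(1/\sqrt\epsilon)$ | no |

Table 1: Leading per-worker costs for smooth monotone objectives as $\epsilon\to0$.

## 2 Related Work

**Continuous DR-submodular maximization.** Continuous greedy attains the ratio $1-1/e$ [Calinescu *et al.*, 2011], and needs $O(1/\epsilon)$ exact gradients and LO calls for smooth objectives [Bian *et al.*, 2017a]. With bounded-variance gradients, [Mokhtari *et al.*, 2020] use $O(1/\epsilon^3)$ samples, as does the unified framework of [Pedramfar *et al.*, 2023]. SCG++ [Hassani *et al.*, 2019] and the one-sample method of [Zhang *et al.*, 2020] lower this to $O(1/\epsilon^2)$ using gradient differences or Hessian estimates. The former paper also proves an $\Omega(1/\epsilon^2)$ lower bound for subexponential algorithms. Boosted gradient ascent [Zhang *et al.*, 2022] needs no variance reduction, but projects after every sample. For non-monotone objectives on convex subsets of the unit cube, the ratio $(1-\min_{x\in\Omega}\|x\|_\infty)/4$ is achievable [Du, 2022] and cannot be improved in subexponential time [Mualem and Feldman, 2023].

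**Decentralized optimization.** DeSCG [Mokhtari *et al.*, 2018], DeSGTFW [Xie *et al.*, 2019] and DeSVRFW [Gao *et al.*, 2021] are the closest methods. Recent work treats adversarial regret, by reductions to online convex optimization [Wan *et al.*, 2026] or with separation oracles [Lu *et al.*, 2026]. We know of no way to derive our pair of rates from these results.

**Sources of the techniques.** For convex minimization, the same pair of rates is attained by conditional gradient sliding [Lan and Zhou, 2016], from which we take the inner Frank-Wolfe loop. Its outer loop is Nesterov acceleration, whose analysis uses convexity. Our outer loop uses optimistic learning with a negative movement term [Rakhlin and Sridharan, 2013; Syrgkanis *et al.*, 2015], which is known to explain convex acceleration [Wang and Abernethy, 2018].

Letting a learner choose displacements, with gradients sampled along each segment, follows [Cutkosky *et al.*, 2023]. An optimistic version for finding stationary points appears in [Jiang *et al.*, 2025]. Our correction step is in the style of [Tseng, 2000], and infeasible iterates were used with approximate oracles by [Kakade *et al.*, 2009]. The lower bound combines the sparsity argument of [Jaggi, 2013] with a symmetry gap [Vondrák, 2013].

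## 3 Preliminaries

Let $\mathcal X=\prod_{i=1}^d[0,\chi_i]$. Norms are Euclidean unless marked, and vector inequalities, $\vee$ and $\wedge$ are coordinatewise.

**Definition 1.** A differentiable $f:\mathcal X\to\mathbb R$ is *DR-submodular* if $x\le y$ implies $\nabla f(x)\ge\nabla f(y)$. It is *monotone* if $\nabla f\ge0$.

Such a function is concave along nonnegative directions. Throughout, the average $f$ in Eq. (1) is nonnegative and DR-submodular, and $x^*$ maximizes it over $\Omega$. The local functions need not be DR-submodular.

**Assumption 1.** The gossip matrix $W$ is symmetric, doubly stochastic and supported on the network. It satisfies $\|W-\frac1K\mathbf 1\mathbf 1^\top\|_2\le1-\rho$ with $\rho\in(0,1]$.

**Assumption 2.** The set $\Omega\subseteq\mathcal X$ is compact and convex, with diameter at most $D$ and $\max_{x\in\Omega}\|x\|\le R$. A point $v_0\in\Omega$ is known.

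**Assumption 3.** Each $\nabla f^{(k)}$ is $L$-Lipschitz on $\mathcal X$.

**Assumption 4.** $\|\nabla f^{(k)}(x)\|\le G$ for all $k$ and $x\in\mathcal X$.

**Assumption 5.** A query at $x$ by worker $k$ uses fresh independent randomness $\xi$. It returns $\nabla F^{(k)}(x;\xi)$, which has mean $\nabla f^{(k)}(x)$ and variance at most $\sigma^2$.

**Assumption 6.** For some $\alpha\in(0,1]$ and every $y\in\mathbb R^d$, the oracle returns $\mathrm{LO}(y)\in\Omega$ with $\langle y,\mathrm{LO}(y)\rangle\ge\alpha\max_{x\in\Omega}\langle y,x\rangle$. If $\alpha<1$, then $0\in\Omega$.

With $\alpha=1$, this is the setting of [Gao *et al.*, 2021]. The constant $G$ will enter our costs only through a logarithm. Assumption 5 allows the noise distribution to depend arbitrarily on the query point. If $\Omega$ is down-closed, an $\alpha$-approximation algorithm for nonnegative weights yields Assumption 6: run it on $y\vee0$ and zero the coordinates where $y$ is negative.

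## 4 Decentralized Stochastic Look-Ahead Frank-Wolfe Method

### 4.1 The Method and Its Complexity

Algorithm 1 has three building blocks.

**Path.** Divide the time interval $[0,1]$ into stages $I_t=[\frac{t-1}T,\frac tT]$. For $s\in I_t$, let $X_t(s;x,v)$ be the solution of

$$X'(s)=\omega(s)\,(v-\mu X(s)),\qquad X(\tfrac{t-1}T)=x.\tag{2}$$

This linear equation has a closed-form solution. The initial point $x_1$ and the coefficients are chosen in one of two modes:

$$\text{monotone:}\quad x_1=0,\quad\mu=0,\quad\omega(s)=\frac{e^\alpha-1}{\alpha\,(1+(e^\alpha-1)s)};$$

$$\text{non-monotone:}\quad x_1=v_0,\quad\mu=1,\quad\omega(s)=\frac{3}{2(1+3s)}.$$

**Estimator.** To compute $\mathrm{Est}_t(x,v)$, a worker splits $I_t$ into $B$ equal parts and draws an independent uniform time $s_b$ from each. It then averages one fresh local stochastic gradient at each point $X_t(s_b;x,v)$.

**Gossip.** For $\theta\in(0,1]$, Chebyshev gossip [Scaman *et al.*, 2017] applies a polynomial $P$ in $W$ with $P\mathbf 1=\mathbf 1$ and $\|P-\frac1K\mathbf 1\mathbf 1^\top\|_2\le\theta/K$. It takes $O(\rho^{-1/2}\log(2K/\theta))$ rounds. On inputs $b^{(j)}$, the operation Mix gives worker $k$ the vector $\sum_jP_{kj}b^{(j)}$. Since $|P_{kj}-1/K|\le\theta/K$, this is a convex combination. With $\bar b$ the average input, every vector $b$ satisfies

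$$\Big\|\sum_jP_{kj}b^{(j)}-\bar b\Big\|\le\frac\theta K\sum_j\|b^{(j)}-b\|.\tag{3}$$

**Algorithm 1** DeLAFW (at each worker, superscript $(k)$ omitted)

Initialize $c_1=\tilde v_0=v_0$. For $t=1,\dots,T$:

1. Look ahead: $h_t=\mathrm{Mix}(\mathrm{Est}_t(x_t,\tilde v_{t-1}))$.
2. Set $a_0=v_{t-1}$. For $j=1,\dots,T$, compute
$$u_j=\mathrm{LO}\big(h_t-\lambda(a_{j-1}-c_t)\big),\qquad a_j=a_{j-1}+\tfrac2{j+1}(u_j-a_{j-1}).$$
3. Set $v_t=a_T$ and $p_t=\frac2{T(T+1)}\sum_{j=1}^Tj\,a_{j-1}$.
4. Agree on a direction: $\tilde v_t=\mathrm{Mix}(v_t)$.
5. Measure: $g_t=\mathrm{Mix}(\mathrm{Est}_t(x_t,\tilde v_t))$.
6. Correct: $c_{t+1}=c_t+\frac1{4\lambda}\big(\lambda(p_t-c_t)+g_t-h_t\big)$.
7. Move: $x_{t+1}=X_t(t/T;x_t,\tilde v_t)$.

Output $x_{T+1}$.

The center $c_t$ may leave $\Omega$. It is never projected, and no gradient is queried there.

**Theorem 1.** *Under Assumptions 1-6, run Algorithm 1 with*

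$$\lambda=\frac{14L}T,\qquad B=\left\lceil\max\Big\{\frac{\sigma^2T^3}{KL^2D^2},\Big(\frac{9R^2T}{KD^2}\Big)^{1/3}\Big\}\right\rceil,\qquad\theta=\frac{LD}{(G+\sigma+LD)T^2}.$$

*Every worker's output lies in $\Omega$, and the following hold for every $k$.*

*(a) If $f$ is monotone, the monotone mode gives*
$$\mathbb Ef(x^{(k)}_{T+1})\ge(1-e^{-\alpha})f(x^*)-\frac{62LD^2}{T^2}.$$

*(b) If $\mathcal X=[0,1]^d$ and $\alpha=1$, the non-monotone mode gives*
$$\mathbb Ef(x^{(k)}_{T+1})\ge\frac{1-\|v_0\|_\infty}4f(x^*)-\frac{62LD^2}{T^2}.$$

**Remark 1.** For $\epsilon\le LD^2$, take $T=\lceil\sqrt{62LD^2/\epsilon}\rceil$. Each worker makes $T^2=O(LD^2/\epsilon)$ LO calls, whatever the noise level or the network. It draws

$$2TB=O\left(\frac{\sigma^2D^2}{K\epsilon^2}+\frac{(LDR/\epsilon)^{2/3}}{K^{1/3}}+\sqrt{\frac{LD^2}\epsilon}\right)\tag{4}$$

samples. The $3T$ Mix operations take $\tilde O(\sqrt{LD^2/(\rho\epsilon)})$ rounds, with one $d$-dimensional vector per message.

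Algorithm 1 treats all workers alike. Designating one of them removes the duplicated LO calls.

**Corollary 1.** *If one worker is designated, the conclusions of Theorem 1 hold without Assumption 4 for a variant that draws the same number of samples, makes $T^2$ LO calls in the whole network, and uses $O(T\rho^{-1/2}\log(2K))$ gossip rounds.*

### 4.2 Lower Bounds

Consider randomized algorithms with free communication that know $0\in\Omega$ and otherwise access $\Omega$ only through exact LO. They may evaluate a sample at any number of points. Call an instance *admissible* if $f$ is monotone, $0\in\Omega$, and Assumptions 2-6 hold with $\alpha=1$, $v_0=0$, $R=D$ and $G=2LD$.

**Theorem 2.** *Let $0<\epsilon\le2^{-10}LD^2$ and $8\epsilon\le V\le\frac14\sqrt{\epsilon LD^2}$. Suppose an algorithm uses at most $M$ LO calls and $N$ samples in total, with $M$ and $N$ independent of the dimension. Suppose its output is almost surely feasible on every admissible instance, and has expected value at least $(1-1/e)V-\epsilon$ on those with $f(x^*)=V$. Then*

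$$M\ge2^{-9}\,\frac{LD^2}\epsilon\qquad\text{and}\qquad N\ge2^{-15}\,\frac{\sigma^2D^2}{\epsilon^2}.$$

*This holds even if all samples have the form $F(x;\xi)=f(x)+\langle\xi,x\rangle$, and so are $L$-smooth.*

**Remark 2.** Corollary 1 matches the bound on $M$ up to a constant. It also matches the bound on $N$ whenever the first term of Eq. (4) dominates, which holds for all small $\epsilon$ if $\sigma>0$. The two resources therefore need not be traded against each other.

**Remark 3.** The lower bounds are not an artifact of instances whose optimum is comparable to $\epsilon$. At the largest allowed $V$, the relative error $\epsilon/V$ tends to zero with $\epsilon$.

### 4.3 Variance Reduction under the Same Assumptions

DeSVRFW-gp and DeSVRFW-gt take up to $T$ steps of length $1/T$ using the estimator of [Fang *et al.*, 2018]. Each worker initializes it with $\sigma^2T^2/(L^2D^2)$ samples. At each later step it adds the average of $\nabla F(x_t;\xi)-\nabla F(x_{t-1};\xi)$ over $9R^2T/(\rho^2D^2)$ fresh samples. For $\rho=1$, Theorems 1 and 2 of [Gao *et al.*, 2021] assert a value of $(1-1/e)f(x^*)-O(1/T)$.

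**Proposition 1.** *For every even $T$, some instance satisfies the assumptions of [Gao et al., 2021] with $K=2$, $\rho=L=R=1$, $D=\sqrt2$, $\sigma=30\sqrt2$, $G=44$ and $f(x^*)=1$, and makes both methods, started at $0$, return expected value at most $0.6+2/T$.*

Since $1-1/e>0.63$, those theorems need a further hypothesis. The usual one is mean-squared smoothness of the samples, and the example does not contradict the theorems once it is added.

## 5 Main Proof

Put $z=\alpha x^*$. By Assumption 6, $z\in\Omega$ and

$$\langle y,\mathrm{LO}(y)\rangle\ge\langle y,z\rangle\quad\text{for all }y.\tag{5}$$

We first bound one worker's regret against $z$. We then transfer the bound to the true gradients along the average path, and finally convert it into an approximation ratio.

### 5.1 Regret of One Worker

The two lemmas of this subsection hold for arbitrary vectors $h_t$ and $g_t$. Let $\delta=2\lambda D^2/(T+1)$.

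**Lemma 1.** *In every stage,*

$$\langle h_t,z-v_t\rangle\le\lambda\langle p_t-c_t,z-c_t\rangle-\frac\lambda2\|p_t-c_t\|^2-\frac\lambda2\|v_t-c_t\|^2+\delta.$$

*Proof.* Let $q(a)=\langle h_t,a\rangle-\frac\lambda2\|a-c_t\|^2$ and $\beta_j=2/(j+1)$. Then $u_j=\mathrm{LO}(\nabla q(a_{j-1}))$, and all $a_j$ lie in $\Omega$. Using Eq. (5) and then the exact expansion of $q(z)$ around $a_{j-1}$,

$$\begin{aligned}q(a_j)&\ge q(a_{j-1})+\beta_j\langle\nabla q(a_{j-1}),z-a_{j-1}\rangle-\tfrac12\lambda\beta_j^2D^2\\&=(1-\beta_j)q(a_{j-1})+\beta_j\big(q(z)+\tfrac\lambda2\|z-a_{j-1}\|^2\big)-\tfrac12\lambda\beta_j^2D^2.\end{aligned}$$

Multiplying by $n_j=j(j+1)/2$ gives

$$n_jq(a_j)\ge n_{j-1}q(a_{j-1})+j\big(q(z)+\tfrac\lambda2\|z-a_{j-1}\|^2\big)-\lambda D^2.$$

Sum over $j$, divide by $n_T$ and apply Jensen's inequality. This yields $q(v_t)\ge q(z)+\frac\lambda2\|z-p_t\|^2-\delta$. Expanding $\|z-p_t\|^2$ around $c_t$ gives the claim. ∎

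**Lemma 2.** *Every worker satisfies*

$$\sum_{t=1}^T\langle g_t,z-v_t\rangle\le4\lambda D^2+\frac3{2\lambda}\sum_{t=1}^T\|g_t-h_t\|^2-\frac\lambda{24}\sum_{t=1}^T\|v_t-v_{t-1}\|^2.$$

*Proof.* Let $e_t=g_t-h_t$ and $b_t=\lambda(p_t-c_t)+e_t=4\lambda(c_{t+1}-c_t)$. Write

$$\langle g_t,z-v_t\rangle=\langle h_t,z-v_t\rangle+\langle e_t,z-c_t\rangle+\langle e_t,c_t-v_t\rangle.$$

The last term is at most $\frac\lambda4\|v_t-c_t\|^2+\frac1\lambda\|e_t\|^2$. Lemma 1 therefore gives

$$\langle g_t,z-v_t\rangle\le\langle b_t,z-c_t\rangle-\frac{\|b_t-e_t\|^2}{2\lambda}-\frac\lambda4\|v_t-c_t\|^2+\frac{\|e_t\|^2}\lambda+\delta.$$

We also have

$$\langle b_t,z-c_t\rangle=2\lambda\big(\|z-c_t\|^2-\|z-c_{t+1}\|^2+\|c_{t+1}-c_t\|^2\big),$$

$$\|b_t-e_t\|^2\ge\tfrac12\|b_t\|^2-\|e_t\|^2=8\lambda^2\|c_{t+1}-c_t\|^2-\|e_t\|^2.$$

Substitute these and sum over $t$. Since $\|z-c_1\|\le D$ and $T\delta\le2\lambda D^2$,

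$$\sum_t\langle g_t,z-v_t\rangle\le4\lambda D^2+\frac3{2\lambda}\sum_t\|e_t\|^2-\frac\lambda4\sum_t\|v_t-c_t\|^2-2\lambda\sum_t\|c_{t+1}-c_t\|^2.$$

Finally, set $c_0=v_0$ and write $v_t-v_{t-1}=(v_t-c_t)+(c_t-c_{t-1})+(c_{t-1}-v_{t-1})$. This gives

$$\sum_t\|v_t-v_{t-1}\|^2\le6\sum_t\|v_t-c_t\|^2+3\sum_t\|c_{t+1}-c_t\|^2,$$

and the lemma follows. ∎

### 5.2 Regret along the Average Path

Let $\bar v_t=\frac1K\sum_kv_t^{(k)}$, and put $\bar v(s)=\bar v_t$ on $I_t$. Let $\bar x(s)$ be the path from $x_1$ that follows Eq. (2) with direction $\bar v(s)$. Write $\bar x_t=\bar x(\frac{t-1}T)$.

When all directions lie in $\Omega$, Eq. (2) has the following properties.

- **(P1)** The position is a multiple of $x_1$ plus a combination of the directions used so far. The coefficients do not depend on the directions. Those of the directions are nonnegative and sum to at most one.
- **(P2)** The coefficient of $v$ in $X_t(s;x,v)$ is at most $2(s-\frac{t-1}T)$, because $\omega\le2$.
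- **(P3)** The speed is at most $3R$. Indeed $\omega\le2$ when $\mu=0$, and $\omega\le3/2$ when $\mu=1$.

In the monotone mode, $\int_0^1\omega=1$, so the path stays in $\mathrm{conv}(\Omega\cup\{0\})\subseteq\mathcal X$ and ends in $\Omega$. In the other mode it stays in $\Omega$. Since Mix forms convex combinations, every $\tilde v_t^{(k)}$ lies in $\Omega$. Hence all queries are valid and all outputs are feasible.

**Lemma 3.** *With the parameters of Theorem 1, in either mode,*

$$\mathcal R\triangleq\mathbb E\int_0^1\langle\nabla f(\bar x(s)),z-\bar v(s)\rangle\,ds\le\frac{61LD^2}{T^2}.$$

*Proof.* Define the mean gradients along the actual and the forecast segment:

$$\gamma_t=T\int_{I_t}\nabla f(X_t(s;\bar x_t,\bar v_t))\,ds,\qquad\hat\gamma_t=T\int_{I_t}\nabla f(X_t(s;\bar x_t,\bar v_{t-1}))\,ds.$$

Then $\mathcal R=\frac1T\sum_t\mathbb E\langle\gamma_t,z-\bar v_t\rangle$. By (P2) and smoothness,

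$$\|\gamma_t-\hat\gamma_t\|\le\frac LT\|\bar v_t-\bar v_{t-1}\|.\tag{6}$$

Condition on everything before step 5 of stage $t$. Let $\zeta_t$ be the network average of the estimates in that step minus its conditional mean. The $KB$ samples are conditionally independent. By (P3), each has variance at most $\sigma^2+(3LR/(TB))^2$. Thus

$$\mathbb E\|\zeta_t\|^2\le\frac{\sigma^2}{KB}+\frac{9L^2R^2}{KT^2B^3}\le\frac{2L^2D^2}{T^3}.$$

Write $g_t^{(k)}=\gamma_t+\zeta_t+r_t^{(k)}$. The residual $r_t^{(k)}$ has two parts.

- The first is the error of Mix. By Eq. (3) with $b=0$, its root mean square is at most $\theta(G+\sigma)$.
- The second arises because workers sample along their own paths. Eq. (3) gives $\|\tilde v_t^{(k)}-\bar v_t\|\le\theta D$. By (P1), each local path is within $\theta D$ of the average path, so this part has norm at most $\theta LD$.

By the choice of $\theta$, we get $\mathbb E\|r_t^{(k)}\|^2\le L^2D^2/T^4$. The same argument for step 1 gives $h_t^{(k)}=\hat\gamma_t+\hat\zeta_t+\hat r_t^{(k)}$ with the same bounds. The difference $g_t^{(k)}-h_t^{(k)}$ is then a sum of five terms, and Eq. (6) yields

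$$\mathbb E\|g_t^{(k)}-h_t^{(k)}\|^2\le\frac{5L^2}{T^2}\mathbb E\|\bar v_t-\bar v_{t-1}\|^2+\frac{30L^2D^2}{T^3}.\tag{7}$$

The direction $v_t^{(k)}$ is fixed before step 5, and $\zeta_t$ is conditionally centered. Hence

$$\mathbb E\langle\gamma_t,z-v_t^{(k)}\rangle\le\mathbb E\langle g_t^{(k)},z-v_t^{(k)}\rangle+\frac{LD^2}{T^2}.$$

Now apply Lemma 2, average over $k$, and use Eq. (7). Jensen's inequality gives $\frac1K\sum_k\|v_t^{(k)}-v_{t-1}^{(k)}\|^2\ge\|\bar v_t-\bar v_{t-1}\|^2$, so

$$\mathcal R\le\frac{4\lambda D^2}T+\frac{45L^2D^2}{\lambda T^3}+\frac{LD^2}{T^2}+\Big(\frac{15L^2}{2\lambda T^2}-\frac\lambda{24}\Big)\frac1T\sum_t\mathbb E\|\bar v_t-\bar v_{t-1}\|^2.$$

For $\lambda=14L/T$, the bracket is negative. The other terms sum to $(56+\frac{45}{14}+1)LD^2/T^2\le61LD^2/T^2$. ∎

### 5.3 Proofs of Theorem 1 and Corollary 1

*Part (a).* Monotonicity and concavity along nonnegative directions give

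$$f(x^*)\le f(x\vee x^*)\le f(x)+\langle\nabla f(x),x^*\rangle.$$

Let $A(s)=1+(e^\alpha-1)s$. For almost every $s$,

$$\frac d{ds}\big[Af(\bar x)\big]=(e^\alpha-1)\Big(f(\bar x)+\frac{\langle\nabla f(\bar x),\bar v\rangle}\alpha\Big)\ge(e^\alpha-1)\Big(f(x^*)-\frac{\langle\nabla f(\bar x),z-\bar v\rangle}\alpha\Big).$$

Integrating and using $f(0)\ge0$,

$$\mathbb Ef(\bar x(1))\ge(1-e^{-\alpha})f(x^*)-\frac{1-e^{-\alpha}}\alpha\mathcal R.$$

*Part (b).* We use two standard inequalities [Bian *et al.*, 2017b]:

$$\langle\nabla f(x),x^*-x\rangle\ge f(x\vee x^*)+f(x\wedge x^*)-2f(x),\qquad f(x\vee x^*)\ge(1-\|x\|_\infty)f(x^*).$$

The first adds the tangent bounds from $x$ to $x\vee x^*$ and to $x\wedge x^*$. The second follows from concavity and $f\ge0$, because $x^*+(x\vee x^*-x^*)/\|x\|_\infty$ lies in the unit cube when $x\ne0$.

Let $A(s)=1+3s$. Since $\bar v\le\mathbf 1$, Eq. (2) gives $1-\|\bar x(s)\|_\infty\ge(1-\|v_0\|_\infty)/\sqrt{A(s)}$. Therefore

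$$\frac d{ds}\big[Af(\bar x)\big]=3f(\bar x)+\frac32\langle\nabla f(\bar x),\bar v-\bar x\rangle\ge\frac{3(1-\|v_0\|_\infty)}{2\sqrt A}f(x^*)-\frac32\langle\nabla f(\bar x),x^*-\bar v\rangle.$$

Integrating gives $\mathbb Ef(\bar x(1))\ge\frac14(1-\|v_0\|_\infty)f(x^*)-\frac38\mathcal R$.

In both parts the coefficient of $\mathcal R$ lies in $(0,1]$, so Lemma 3 bounds the loss by $61LD^2/T^2$. Each output is within $\theta D$ of $\bar x(1)$, which costs at most another $G\theta D\le LD^2/T^2$. This proves Theorem 1. ∎

*Proof of Corollary 1.* Use Mix with $\theta=1/2$, so that $P$ is symmetric with positive entries. One initial Mix of the indicator of worker 1 tells each worker $k$ the number $P_{k1}$.

If every worker $j$ inputs $b^{(j)}/(KP_{j1})$, worker 1 receives exactly $\bar b$. If worker 1 inputs $v$ and the others input zero, worker $k$ recovers $v$ by dividing by $P_{k1}$. Use the first operation in steps 1 and 5, and the second in step 4. Only worker 1 performs steps 2, 3 and 6.

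All workers now follow the same path. The proofs above apply with $\bar v_t=v_t^{(1)}$ and zero residuals, and $G$ is not used. ∎

### 5.4 Proof of Theorem 2

The instance has two blocks. The first hides its optimum inside $\Omega$, so the algorithm gains almost nothing over $1-1/e$ there. The second has small weight and is costly to optimize. All workers hold the same function.

**Construction.** Let $\ell=\lceil2V/\epsilon\rceil\le3V/\epsilon$. Choose a multiple $m$ of $\ell$ with $Me^{-m/(2\ell^2)}\le\epsilon/V$. Use coordinates $x=\frac D2(u/\sqrt m,w)$, where $u\in[0,1]^{m\times\ell}$ and $w\in[0,1]^n$. Define

$$f(x)=(V-8\epsilon)\Phi(u)+8\epsilon\Psi(w),\qquad\Phi(u)=\frac1m\sum_{i=1}^m\Big(1-\prod_{j=1}^\ell(1-u_{ij})\Big).$$

We use two choices of $\Psi$:

- **(i)** $n=\lfloor LD^2/(64\epsilon)\rfloor$ and $\Psi(w)=\frac1n\sum_j\big(1-(1-nw_j)_+^2\big)$, with no noise.
- **(ii)** $n=8$ and $\Psi(w)=w_J$ for an unknown index $J$. The noise $\xi$ is $\mathcal N(0,\frac{\sigma^2}8I)$ on the second block and zero on the first.

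In both cases $f$ is monotone and DR-submodular. The Hessian of $\Phi$ is block diagonal with norm at most $\ell/m$. In the variable $x$, the first term of $f$ therefore has smoothness at most $4\ell V/D^2\le L$. The second has smoothness $64n\epsilon/D^2\le L$ in case (i), and is linear in case (ii). The two gradient blocks have norms at most $2V\sqrt\ell/D$ and $32\epsilon\sqrt n/D$, and both are at most $LD$.

Let $U$ consist of the vectors in $\{0,1/\ell,1\}^{m\times\ell}$ with at most $m/\ell$ entries equal to $1$. Let $u^*$ have a single $1$ in each row, placed uniformly and independently, and zeros elsewhere. With $\Delta=\mathrm{conv}\{0,e_1,\dots,e_n\}$, put

$$\Omega_0=\mathrm{conv}(U)\times\Delta,\qquad\Omega_*=\mathrm{conv}(U\cup\{u^*\})\times\Delta.$$

In the variable $x$, both sets are nonnegative and have radius at most $D/\sqrt2$. Their diameters are thus at most $D$, and the instances are admissible. The optimum over $\Omega_*$ is $V$.

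Fix an order on $U\times\{0,e_1,\dots,e_n\}$, and place the pairs containing $u^*$ last. Each oracle returns the first maximizer among its available pairs.

**The optimum stays hidden.** We claim that every fixed $y$ satisfies

$$\Pr\Big[\langle y,u^*\rangle>\max_{u\in U}\langle y,u\rangle\Big]\le e^{-m/(2\ell^2)}.\tag{8}$$

Replacing $y$ by $y\vee0$ leaves the maximum unchanged and cannot decrease $\langle y,u^*\rangle$, so assume $y\ge0$. Let $u\in U$ equal $1$ on the $m/\ell$ largest entries of $y$ and $1/\ell$ elsewhere. Let $\tau$ be the smallest of those entries. Then

$$\langle y,u-u^*\rangle\ge\tau\frac m\ell\Big(1-\frac1\ell\Big)+\sum_{i,j}\min(y_{ij},\tau)\Big(\frac1\ell-u^*_{ij}\Big).$$

If $\tau=0$, the right side is zero. Otherwise its first term is at least $\tau m/(2\ell)$. Its second term is a sum of $m$ independent centered variables, each with range at most $\tau$. Hoeffding's inequality gives Eq. (8).

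The run on $\Omega_0$ is independent of $u^*$. By Eq. (8) and a union bound, the run on $\Omega_*$ coincides with it except with probability $\epsilon/V$.

The partial derivatives of $\Phi$ lie in $[0,1/m]$, and $\sum_{i,j}(u_{ij}-1/\ell)_+\le m/\ell$ on $\mathrm{conv}(U)$. On that set,

$$\Phi(u)\le1-(1-1/\ell)^\ell+1/\ell\le1-1/e+2/\ell.$$

Let $w$ be the second block of the output on $\Omega_0$. Averaged over $u^*$, the value obtained on $\Omega_*$ is at most

$$(1-1/e)(V-8\epsilon)+2\epsilon+8\epsilon\,\mathbb E\Psi(w).$$

Since $8(1-1/e)>5$, the assumed guarantee forces

$$\mathbb E\Psi(w)>1/4.\tag{9}$$

**LO calls.** Use choice (i). The output lies almost surely in the convex hull of $0$ and the oracle's answers. To see this, fix one of the finitely many possible answer sets $S$. On the event that the answer set is $S$, the run coincides with the run on the admissible set $\mathrm{conv}(S\cup\{0\})$, where the output must be feasible.

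Hence $w$ has at most $M$ nonzero coordinates, and $\Psi(w)\le M/n$. By Eq. (9), $M>n/4\ge2^{-9}LD^2/\epsilon$.

**Samples.** Assume $\sigma>0$ and use choice (ii). However often a sample is evaluated, it depends on $J$ only through the vector $\frac{16\epsilon}De_J+\xi$. Compare this with the admissible instance $\Psi=0$. The Kullback-Leibler divergence over $N$ samples is at most $1024N\epsilon^2/(\sigma^2D^2)$.

If $N<2^{-15}\sigma^2D^2/\epsilon^2$, Pinsker's inequality bounds the total variation distance by $1/8$. When $\Psi=0$, feasibility gives an index $J$ with $\mathbb Ew_J\le1/8$. On the instance with that $J$, we get $\mathbb E\Psi(w)\le1/4$, contradicting Eq. (9). ∎

### 5.5 Proof of Proposition 1

Let $W=\frac12\mathbf 1\mathbf 1^\top$, $\mathcal X=[0,1]^2$ and $\Omega=\mathrm{conv}\{e_1,e_2\}$. With independent uniform signs $\xi_1,\xi_2$, give both workers

$$F((a,b);\xi)=a+\frac{30}{\pi T}\big(\xi_1\sin(\pi Ta)+\xi_2\sin(\pi Tb)\big).$$

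Then $f(a,b)=a$, and the stated constants are valid. The batch sizes per worker are $900T^2$ and $9T/2$.

In both methods, the two workers call the oracle on the same vector, the average of their estimators. Let the oracle return a vertex with fixed tie-breaking. The workers then share one trajectory. Let $Z_t$ be the first coordinate of the oracle's input at step $t$ minus the second. The variable $Z_1$ has mean $1$ and variance $1/T^2$, so $\mathbb E|Z_1|\le2$.

Each step increases one coordinate by $1/T$, which reverses the sign of the cosine in that coordinate of the gradient. Given the past, $Z_t-Z_{t-1}$ is therefore distributed as $60$ times the mean of $9T$ independent signs. It follows that $Z_t-Z_1$ is symmetric and independent of $Z_1$. For $t\ge2$, its atoms are $40/(3T)$ apart, and each has probability at most $1/\sqrt{9T(t-1)}$.

The oracle can return $e_1$ only if $Z_t\ge0$, and

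$$\Pr[Z_t\ge0]\le\frac12+\Pr\big[-|Z_1|\le Z_t-Z_1\le0\big]\le\frac12+\frac{1+3T/20}{\sqrt{9T(t-1)}}.$$

Since $\sum_{t=2}^T(t-1)^{-1/2}\le2\sqrt T$, the expected output value is at most

$$\frac1T+\frac12+\frac2{3T}\Big(1+\frac{3T}{20}\Big)\le0.6+\frac2T.\qquad∎$$

## 6 Conclusions

For monotone DR-submodular maximization with smooth expectations and bounded gradient variance, $O(1/\epsilon^2)$ samples and $O(1/\epsilon)$ LO calls suffice together, on one machine or over a network. Both counts are optimal for always-feasible algorithms with dimension-independent budgets, even when the samples are smooth. Our guarantees hold in expectation and use known problem constants. We do not claim that the communication bound or the lower-order terms of Eq. (4) are optimal, and we have not evaluated the method experimentally.

## References

[Bian *et al.*, 2017a] A. Bian, B. Mirzasoleiman, J. Buhmann, and A. Krause. Guaranteed non-convex optimization: Submodular maximization over continuous domains. In *AISTATS*, 2017.

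[Bian *et al.*, 2017b] A. Bian, K. Levy, A. Krause, and J. Buhmann. Continuous DR-submodular maximization: Structure and algorithms. In *NeurIPS*, 2017.

[Calinescu *et al.*, 2011] G. Calinescu, C. Chekuri, M. Pál, and J. Vondrák. Maximizing a monotone submodular function subject to a matroid constraint. *SIAM Journal on Computing*, 2011.

[Cutkosky *et al.*, 2023] A. Cutkosky, H. Mehta, and F. Orabona. Optimal stochastic non-smooth non-convex optimization through online-to-non-convex conversion. In *ICML*, 2023.

[Du, 2022] D. Du. Lyapunov function approach for approximation algorithm design and analysis: With applications in submodular maximization. *arXiv preprint*, 2022.

[Fang *et al.*, 2018] C. Fang, C. J. Li, Z. Lin, and T. Zhang. SPIDER: Near-optimal non-convex optimization via stochastic path-integrated differential estimator. In *NeurIPS*, 2018.

[Gao *et al.*, 2021] H. Gao, H. Xu, and S. Vucetic. Sample efficient decentralized stochastic Frank-Wolfe methods for continuous DR-submodular maximization. In *IJCAI*, 2021.

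[Hassani *et al.*, 2019] H. Hassani, A. Karbasi, A. Mokhtari, and Z. Shen. Stochastic conditional gradient++. *arXiv:1902.06992*, 2019.

[Jaggi, 2013] M. Jaggi. Revisiting Frank-Wolfe: Projection-free sparse convex optimization. In *ICML*, 2013.

[Jiang *et al.*, 2025] R. Jiang, A. Mokhtari, and F. Patitucci. Improved complexity for smooth nonconvex optimization: A two-level online learning approach with quasi-Newton methods. In *STOC*, 2025.

[Kakade *et al.*, 2009] S. Kakade, A. T. Kalai, and K. Ligett. Playing games with approximation algorithms. *SIAM Journal on Computing*, 2009.

[Lan and Zhou, 2016] G. Lan and Y. Zhou. Conditional gradient sliding for convex optimization. *SIAM Journal on Optimization*, 2016.

[Lu *et al.*, 2026] Y. Lu, M. Pedramfar, and V. Aggarwal. Dec-BFTRL: Square-root regret for decentralized online upper-linearizable optimization under separation access with application to continuous submodular maximization. *arXiv:2608.30271*, 2026.

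[Mokhtari *et al.*, 2018] A. Mokhtari, H. Hassani, and A. Karbasi. Decentralized submodular maximization: Bridging discrete and continuous settings. *arXiv:1802.03825*, 2018.

[Mokhtari *et al.*, 2020] A. Mokhtari, H. Hassani, and A. Karbasi. Stochastic conditional gradient methods: From convex minimization to submodular maximization. *Journal of Machine Learning Research*, 2020.

[Mualem and Feldman, 2023] L. Mualem and M. Feldman. Resolving the approximability of offline and online non-monotone DR-submodular maximization over general convex sets. In *AISTATS*, 2023.

[Pedramfar *et al.*, 2023] M. Pedramfar, C. J. Quinn, and V. Aggarwal. A unified approach for maximizing continuous DR-submodular functions. *arXiv:2305.16671*, 2023.

[Rakhlin and Sridharan, 2013] A. Rakhlin and K. Sridharan. Optimization, learning, and games with predictable sequences. In *NeurIPS*, 2013.

[Scaman *et al.*, 2017] K. Scaman, F. Bach, S. Bubeck, Y. T. Lee, and L. Massoulié. Optimal algorithms for smooth and strongly convex distributed optimization in networks. In *ICML*, 2017.

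[Syrgkanis *et al.*, 2015] V. Syrgkanis, A. Agarwal, H. Luo, and R. Schapire. Fast convergence of regularized learning in games. In *NeurIPS*, 2015.

[Tseng, 2000] P. Tseng. A modified forward-backward splitting method for maximal monotone mappings. *SIAM Journal on Control and Optimization*, 2000.

[Vondrák, 2013] J. Vondrák. Symmetry and approximability of submodular maximization problems. *SIAM Journal on Computing*, 2013.

[Wan *et al.*, 2026] Y. Wan, Y. Shen, D. Yu, B. Xue, and M. Song. Improved approximate regret for decentralized online continuous submodular maximization via reductions. *arXiv:2602.09502*, 2026.

[Wang and Abernethy, 2018] J.-K. Wang and J. Abernethy. Acceleration through optimistic no-regret dynamics. In *NeurIPS*, 2018.

[Xie *et al.*, 2019] J. Xie, C. Zhang, Z. Shen, C. Mi, and H. Qian. Decentralized gradient tracking for continuous DR-submodular maximization. In *AISTATS*, 2019.

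[Zhang *et al.*, 2020] M. Zhang, Z. Shen, A. Mokhtari, H. Hassani, and A. Karbasi. One sample stochastic Frank-Wolfe. In *AISTATS*, 2020.

[Zhang *et al.*, 2022] Q. Zhang, Z. Deng, Z. Chen, H. Hu, and Y. Yang. Stochastic continuous submodular maximization: Boosting via non-oblivious function. In *ICML*, 2022.
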